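# Optimizing Rewards under ω-regular Constraints: Model-Free Learning in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to maximize discounted reward in an unknown finite Markov Decision Process (MDP) while violating an ω-regular constraint with probability at most $\beta$. The case $\beta=0$ is a hard constraint. Standard model-free methods reduce such constraints to rewards, with a horizon that can be exponential in the number of states. We show that model-free learning need not pay this exponential cost. Assume that every state-action pair can be sampled, and that a lower bound $p$ on the nonzero transition probabilities is known. We give a learner whose samples and running time are polynomial in the sizes of the MDP and of a deterministic Rabin automaton for the constraint, and in $1/p$, $1/\epsilon$ and $1/(1-\gamma)$, where $\gamma$ is the discount factor. If the constraint can be met, then with high probability the learner returns a policy with violation probability at most $(1+\epsilon)\beta$ and reward at most $\epsilon$ below the optimum. Hard constraints are therefore met exactly. Apart from its output, the learner stores a constant number of logarithmic-length words per state-action pair of the product MDP.

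## 1 Introduction

An agent is often easier to specify with a constraint than with a carefully weighted penalty. We may ask an aircraft to save fuel, provided that it keeps its separation and returns to its station infinitely often. Requirements of this kind are ω-regular. A designer may want them to hold with probability 1, or to fail with some tiny prescribed probability.

Zeitler et al. (2024) study the first case and offer two solutions. One runs in polynomial time but reads the whole transition function. The other shapes the reward so that model-free reinforcement learning (RL) can be used. With $n$ states and smallest transition probability $p$, its proof unfolds the MDP to a depth that can exceed $p^{-n}$. A similar exponential horizon appears in other reductions from ω-regular objectives to discounting (Example A.1). This raises a basic question: *can a learner be both polynomial and model-free?* We use the standard meaning of model-free, namely that the learner has much less memory than the transition function requires (Strehl et al., 2006; Jin et al., 2018).

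We answer yes, assuming that $p$ is known and that all state-action pairs can be sampled. Our first result is a polynomial learner, with the memory of a Q-table, that minimizes the probability of violation up to a *factor* $1+\epsilon$ from every state. Our second result maximizes discounted reward under any risk budget $\beta$, overshooting the budget by at most the same factor. For $\beta>0$ it also needs room for the time-dependent policy that it outputs. The number of samples does not grow as $\beta$ shrinks, and $\beta=0$ gives the problem of Zeitler et al. (2024).

Both results come from an actor-critic method that depends only on the *logarithm* of the horizon. It rests on two observations. First, flow equations that are badly conditioned at individual states become well conditioned on the cuts of a maximum spanning tree. Second, with a logarithmic barrier on the occupancy measure, every approximately stationary softmax policy is nearly optimal, whatever the horizon.

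Our polynomials have high degree, and we report no experiments. The guarantees concern the returned policy and do not cover behavior during training. The memory saving matters when actions have many successors, since a sparse model is itself about as small as a Q-table.

**Related Work** Hahn et al. (2019) and Bozkurt et al. (2020) reduce ω-regular objectives to rewards by stopping runs with small probabilities. We use their construction, and replace the learner that is run on it. Brázdil et al. (2014) adapt delayed Q-learning to reachability with known $p$, with bounds exponential in $n$. Chang & Bansal (2026) prove asymptotic convergence with Q-table memory on MDPs without end components. Castellano et al. (2023) learn hard safety constraints without a model. Optimal model-free rates for rewards (Wainwright, 2019; Zurek & Chen, 2026) are polynomial in a horizon-like parameter, which here can be exponential. We know of no earlier model-free learner for general ω-regular objectives that is polynomial in $n$ and $1/p$.

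Fu & Topcu (2014), Voloshin et al. (2022) and Perez et al. (2024) give guarantees for learners that store a model. For such learners, polynomial sample bounds also follow from relative perturbation theory (O'Cinneide, 1993; Solan, 2003). Our contribution is to dispense with the stored model. Some assumption such as knowledge of $p$ is unavoidable (Alur et al., 2022; Yang et al., 2022).

Several ingredients are borrowed. The critic uses residual gradients (Baird, 1995) on occupancy equations (Liu et al., 2018). It combines these with Vaidya's spanning tree preconditioner for symmetric systems (see Bern et al., 2006) and a decreasing restart rate (Cohen et al., 2016). The actor's analysis follows the barrier argument of Agarwal et al. (2021), whose bounds depend on the horizon and on a distribution mismatch coefficient. We place the barrier on occupancies, as Lee et al. (2020) do in online learning, and use hidden convexity (Zhang et al., 2020). Without regularization, softmax policy gradient can take exponential time (Li et al., 2023).

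## 2 Learning in Discounted Reward Markov Decision Processes

**Notation.** We write $a\approx_\eta b$ if $\exp(-\eta)\,b\le a\le\exp(\eta)\,b$. Throughout, $\epsilon,\delta\in(0,1)$.

**MDPs and Policies.** An MDP $M=(Q,A,\Delta,q_0)$ has $n$ states and a set $E$ of $m\ge n$ enabled state-action pairs. For $e\in E$, $\Delta(e)$ is the distribution of the next state. Every nonzero transition probability is at least $p$. Policies may use history and randomization. A *positional* policy is deterministic and stationary.

**Risk.** Fix $S\subseteq Q$, and let $\Box\Diamond S$ be the set of runs that visit $S$ infinitely often. The *risk* $f^\sigma(q)$ is the probability that policy $\sigma$, started at $q$, violates $\Box\Diamond S$. Let $f^*(q)=\inf_\sigma f^\sigma(q)$.

**Proposition 2.1** (Chapter 10 of Baier & Katoen, 2008)**.** *Some positional policy has risk $f^*(q)$ at every state $q$.*

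**Optimizing Rewards with a Risk Budget.** Given $r:E\to[0,1]$ and $\gamma\in(0,1)$, let $R(\sigma)$ be the expectation of $\sum_t\gamma^t r(q_t,a_t)$ from $q_0$. For $\beta\in[0,1]$, define
$$v(\beta)=\sup\{R(\sigma): f^\sigma(q_0)\le\beta\},\qquad \sup\emptyset=-\infty .$$

**Learners.** A learner has read-only access to $p$ and to all the problem data except $\Delta$. It observes $\Delta$ through *sweeps*, each of which gives one independent successor for every pair (Kearns & Singh, 1999). Trajectories that keep trying every pair also provide sweeps: record the first successor of each pair until all have been tried.

Running time includes reading the sweeps. Memory is counted in *words* of $O(\log N)$ bits, where $N$ is the polynomial bound on the running time. Reals are stored in floating point, so a word can hold an exponentially small number to inverse polynomial relative accuracy. Each numerical input fits in a word. A Q-table takes $m$ words, whereas $\Delta$ can have $mn$ nonzero entries.

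## 3 Polynomial Time Model-Free Learning

We begin with the constraint alone.

**Theorem 3.1.** *There is a learner that uses $O(m)$ words, runs in time polynomial in $m$, $1/p$, $1/\epsilon$ and $\log(1/\delta)$, and has the following guarantee. With probability at least $1-\delta$, it outputs a positional policy $g$ and a vector $u$ such that*
$$f^*(q)\le f^g(q)\le u(q)\le(1+\epsilon)f^*(q)\qquad\text{for all }q\in Q .$$

*Proof Sketch.* Stop each step with an exponentially small probability $\xi$ in $S$, and with probability $\xi^2$ elsewhere. Charge $\xi^2$ per step. The expected cost of a positional policy is then exponentially close to its risk. Theorem 4.1 minimizes this cost while paying only for $\log(1/\xi)$. The full proof is in Appendix B.4. □

Next we add the reward. Let
$$k=\left\lceil\frac1{1-\gamma}\ln\frac4{\epsilon(1-\gamma)}\right\rceil .$$

**Theorem 3.2.** *There is a learner that runs in time polynomial in $m$, $1/p$, $1/\epsilon$, $1/(1-\gamma)$ and $\log(1/\delta)$, and has the following guarantee. Given $\beta$, with probability at least $1-\delta$ it either correctly reports that no policy has risk at most $\beta$, or outputs a policy $\sigma_*$ with*
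$$f^{\sigma_*}(q_0)\le(1+\epsilon)\beta\qquad\text{and}\qquad R(\sigma_*)\ge v(\beta)-\epsilon .$$
*It uses $O(m)$ words if $\beta=0$, and $O(m+nk)$ words if $\beta>0$.*

*Proof Sketch.* After $k$ steps the remaining reward is negligible, so the policy can switch to $g$. This leaves a $k$-step problem with terminal risk $u$, which we solve with a Lagrange multiplier. The $nk$ words hold the actions for these steps. The full proof is in Appendix B.4. □

**ω-regular Properties.** Let the constraint $T$ be given by a deterministic Rabin automaton with pairs $(B_i,G_i)$. A run is accepted if, for some $i$, it visits $B_i$ finitely often and $G_i$ infinitely often. Take the product of $M$ with the automaton and add a mode, initially *free*. Along with any action, a free agent may commit to a mode $i$. Entering $B_i$ in mode $i$ makes the mode *dead* forever. Let $S$ consist of the states that have some mode $i$ and lie in $G_i$. Modes do not affect the rewards or the moves of $M$.

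Runs in $\Box\Diamond S$ satisfy $T$. So each product policy gives a policy of $M$ with the same reward and no greater risk. Conversely, at a free state the least risks for $\Box\Diamond S$ and for $T$ agree, because it is optimal to steer toward accepting end components and commit there (Baier & Katoen, 2008, Section 10.6). Any policy of $M$ can therefore be copied for arbitrarily many steps and then completed without raising its risk. Hence $v(\beta)$ is unchanged, as is $p$. Polynomially many sweeps of $M$ simulate a sweep of the product. Both theorems thus apply, with $n$ and $m$ referring to the product.

## 4 An Actor and a Critic for Exponential Horizons

A *stopping problem* adds to $M$ known costs $c(e)\in[\zeta,1]$ and known stopping probabilities $s(q)\in[\zeta,1/2]$, where $\zeta>0$. At $q$, the agent chooses $a$ and pays $c(q,a)$. It then stops with probability $s(q)$, and otherwise moves according to $\Delta(q,a)$.

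Let $h^\sigma(q)\in[\zeta,1/\zeta]$ be the expected total cost, and let $h^*(q)$ be its infimum over policies. After adding an absorbing state, this is a discounted MDP with factor $1-\zeta$. One positional policy therefore attains $h^*$ everywhere (Puterman, 1994, Section 6.2).

**Theorem 4.1.** *There is a learner for stopping problems that uses $O(m)$ words and runs in time polynomial in $m$, $1/p$, $1/\epsilon$, $\log(1/\delta)$ and $\log(1/\zeta)$. With probability at least $1-\delta$, it outputs a positional policy $g$ and a vector $\hat h$ such that $h^g(q)\le(1+\epsilon)h^*(q)$ and $\hat h(q)\approx_\epsilon h^g(q)$ for all $q$.*

The proof is in Appendix B.3. We describe its two components here.

Let $w:E\to[0,\infty)$ have a positive sum at each state. It defines the stationary policy that chooses actions in proportion to $w$. Given starting weights $\alpha(q)>0$, the *occupancy* $x^w(e)$ is the expected number of uses of $e$, summed over starting states with weights $\alpha$. It satisfies
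$$\sum_a x(q,a)=\alpha(q)+\sum_{(q',a)\in E}(1-s(q'))\,\Delta(q',a)(q)\,x(q',a)\qquad(q\in Q),\tag{1}$$
and it is the only solution of the form $x(q,a)=y(q)w(q,a)$. The weighted cost of the policy is $\langle c,x^w\rangle=\langle\alpha,h^w\rangle$.

The critic estimates occupancies to relative accuracy.

**Lemma 4.2.** *Suppose that $\zeta$, all $\alpha(q)$ and all nonzero $w(e)$ lie in $[\exp(-\Lambda),\exp(\Lambda)]$, and let $\eta\in(0,1)$. With probability at least $1-\delta$, a learner can find $\hat x$ such that $\hat x(e)\approx_\eta x^w(e)$ for all $e$. It uses $O(m)$ words and time polynomial in $m$, $1/p$, $1/\eta$, $\Lambda$ and $\log(1/\delta)$.*

*Proof Sketch.* A group of states may exchange large flows internally and tiny flows with the rest. Doubling every estimate in the group then barely disturbs (1) at any single state, in relative terms. The error is visible only in the flow across the group's boundary. We show that the $n$ cuts of a maximum spanning tree detect all such errors. Their normalized residuals form a linear system with condition number at most $96mn^2/p$, which we solve by sampled gradient descent. See Appendix B.2. □

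The actor uses softmax weights $w(e)=\exp(\theta(e))$. Write $x^\theta$ for their occupancy. For $0<\mu\le1/m$, define
$$F(\theta)=\ln\langle c,x^\theta\rangle-\mu\sum_{e\in E}\ln x^\theta(e).$$

**Lemma 4.3.** *For every $\theta$ and $e$, we have $|\partial_e^2F(\theta)|\le1/2$. If $|\partial_eF(\theta)|\le\mu$ for all $e$, then*
$$(1-2\mu m)\,\langle c,x^\theta\rangle\le\langle\alpha,h^*\rangle .$$

Neither bound depends on $p$, $\zeta$ or $\alpha$. The proof is in Appendix B.3.

## A Exponential horizons

**Example A.1.** The following chain is folklore. From state $i\in\{0,\dots,\ell-1\}$, move to $i+1$ or to $0$, each with probability $1/2$. State $\ell$ is absorbing, and $S=\{\ell\}$. A separate initial state has two actions. *Climb* leads to state $0$ and has risk $0$. *Gamble* leads to $\ell$ or to a trap, each with probability $1/2$.

Suppose that the first arrival at $\ell$ earns reward 1, discounted by $\gamma'$. Under *climb*, arrival at any given time has probability at most $2^{-\ell}$. Its value is thus at most $\gamma'2^{-\ell}/(1-\gamma')$, while *gamble* has value $\gamma'/2$. The reward prefers *gamble* unless $1/(1-\gamma')\ge2^{\ell-1}$.

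## B Proofs of results from Sections 3 and 4

### B.1 Preliminaries

**Estimates.** Every estimate below is a running average over fresh sweeps. The range of the averaged quantity is at most polynomially larger than the accuracy required. By Hoeffding's inequality, polynomially many sweeps make the estimate accurate, except with probability $\delta/N'$. Here $N'$ is a polynomial bound on the number of sampling tasks. Likewise, $O(p^{-1}\log(mN'/\delta))$ sweeps exhibit every possible transition, except with probability $\delta/N'$.

We argue on the event that all tasks succeed, and halt the learner if it exceeds its resource bounds. Rounding to words causes inverse polynomial errors, which we count as part of the estimation error.

**Networks.** Fix $w$ and $\alpha$, and put $b(q,a)=(1-s(q))w(q,a)$. Consider the following network on $V=Q\cup\{\bot\}$.

- For each $q$ there are two *known arcs*. The arc $\bot\to q$ has rate $\alpha(q)$, and the arc $q\to\bot$ has rate $s(q)\sum_aw(q,a)$.
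- For each $e=(q,a)$ with $w(e)>0$ and each possible successor $q'$, there is a *sampled arc* $q\to q'$ of rate $b(e)\Delta(e)(q')$.

Let $y\in\mathbb R^V$ with $y(\bot)=1$. The *flow* on an arc is its rate times the value of $y$ at its tail. Write $\mathrm{out}_y(U)$ and $\mathrm{in}_y(U)$ for the total flows leaving and entering $U\subseteq V$. Their difference $\mathrm{net}_y(U)$ is additive in $U$, and $\mathrm{net}_y(V)=0$.

The network is strongly connected. So there is a unique vector $y^*$ with $y^*(\bot)=1$ for which all net flows vanish, and it is positive. We call it the *balanced vector*. Comparing with (1) gives $x^w(q,a)=y^*(q)w(q,a)$. The next lemma holds for any positive rates on the known arcs.

**Lemma B.1.** *Let $y(\bot)=1$, and put $d=y/y^*$ coordinatewise.*

*(a) Let $d'>d''$ be consecutive values taken by $d$. Let $U=\{v:d(v)\ge d'\}$ and $\Phi=\mathrm{out}_{y^*}(U)>0$. Then $\mathrm{out}_y(U)\ge d'\Phi$ and $\mathrm{in}_y(U)\le d''\Phi$.*

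*(b) If $y>0$ and $\mathrm{out}_y(U)\approx_{\eta/n}\mathrm{in}_y(U)$ for all $U$, then $y\approx_\eta y^*$ coordinatewise.*

*Proof.* The flow of an arc under $y$ is its flow under $y^*$ times the value of $d$ at its tail. This value is at least $d'$ on arcs leaving $U$, and at most $d''$ on arcs entering $U$. Since $\mathrm{in}_{y^*}(U)=\Phi$, part (a) follows.

In (b), part (a) gives $d'/d''\le\exp(\eta/n)$ for all consecutive values. There are at most $n+1$ values, and one of them is $d(\bot)=1$. □

### B.2 The Critic

*Proof of Lemma 4.2.* First suppose that we hold a vector $y_0$ with $y_0(\bot)=1$ and $y^*/4\le y_0\le4y^*$. We show how to refine it to accuracy $\eta$. This argument allows any positive rates on the known arcs.

**The tree.** Give each sampled arc of $e=(q,a)$ the *weight* $y_0(q)b(e)$. Give each known arc its flow under $y_0$ as its weight. These weights do not involve the unknown probabilities. Every arc satisfies
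$$\text{weight}\le(4/p)\cdot(\text{flow under }y^*).\tag{2}$$

Compute a maximum-weight spanning tree, ignoring directions and self-loops. To do so, start from such a tree for the known arcs. Insert each observed arc, and delete a lightest arc of the resulting cycle. This uses $O(n)$ words and is correct once every arc has been observed.

For a tree arc $t$, let $\phi_t$ be its weight. Let $U_t$ be the component that is separated from $\bot$ when $t$ is removed. By maximality, every arc crossing $U_t$ has weight at most $\phi_t$.

**The residuals.** For $z\in\mathbb R^Q$, put $y(q)=y_0(q)z(q)$ and $y(\bot)=1$. Define
$$\rho_t(z)=\mathrm{net}_y(U_t)/\phi_t .$$
The map $\rho$ is affine and vanishes at $z^*=y^*/y_0\in[1/4,4]^Q$. Hence $\rho(z)=J(z-z^*)$ for an $n\times n$ matrix $J$.

Given one sweep, replace each $\Delta(e)$ by the point mass at its sampled successor. This gives unbiased estimates $\hat\rho$ and $\hat J$. The resulting network has at most $m+2n\le3m$ arcs. Each arc crossing $U_t$ contributes a coefficient of absolute value at most 1 to $\hat\rho_t$. The coefficients of $\hat\rho_t$, including its constant term, therefore have absolute sum at most $3m$. It follows that
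$$\|J\|_2\le\sigma_+:=3m\sqrt n .$$

**The conditioning.** For any $U\subseteq V$, telescoping along tree paths from $\bot$ gives
$$\mathbf 1_U-\mathbf 1_U(\bot)\mathbf 1_V=\sum_{t\text{ crossing }U}\pm\mathbf 1_{U_t}.$$
Thus $\mathrm{net}_y(U)=\sum_{t\text{ crossing }U}\pm\phi_t\rho_t(z)$. Take $U$ as in Lemma B.1(a). The arcs crossing $U$ carry total flow $2\Phi$ under $y^*$. By (2),
$$(d'-d'')\Phi\le\mathrm{net}_y(U)\le\|\rho(z)\|_\infty\cdot\frac4p\cdot2\Phi .$$
Summing over at most $n$ gaps gives $\|d-1\|_\infty\le(8n/p)\|\rho(z)\|_\infty$. Since $z-z^*=z^*(d-1)$ coordinatewise,
$$\|z-z^*\|_\infty\le(32n/p)\,\|J(z-z^*)\|_\infty .$$
This holds for every $z$. So the least singular value of $J$ is at least $\sigma_-:=p/(32n^{3/2})$.

**The descent.** Start at $z=\mathbf 1$. Use one batch of sweeps to estimate $\rho(z)$. Use a second batch to estimate the product of $J^{\mathsf T}$ with that estimate. Let $G$ be the result, and update $z\leftarrow z-G/\sigma_+^2$.

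If $\|G-J^{\mathsf T}\rho(z)\|_2\le\eta\sigma_-^2/16$, then
$$\|z_{\rm new}-z^*\|_2\le\Big(1-\frac{\sigma_-^2}{\sigma_+^2}\Big)\|z-z^*\|_2+\frac{\sigma_-^2}{\sigma_+^2}\cdot\frac\eta{16}.$$
By induction, all iterates stay within $3\sqrt n$ of $z^*$. The sampled quantities are therefore polynomially bounded, and polynomial batches achieve the required accuracy. After $O((\sigma_+/\sigma_-)^2\log(2n/\eta))$ updates, the error is at most $\eta/8$. As $z^*\ge1/4$, we obtain $y_0z\approx_\eta y^*$.

Only the tree, one sweep and a constant number of vectors are stored. Entries of $\hat J$ are recomputed from these when needed.

**The starting vector.** Let $\Sigma$ be the sum of all rates. It is known, because the rates of the sampled arcs of $e$ sum to $b(e)$. Add $\tau=n\Sigma$ to the rate of every known arc. For $y=\mathbf 1$ and nonempty $U\subseteq Q$, both flows across $U$ lie in $[|U|\tau,|U|\tau+\Sigma]$. Complementing $U$ exchanges the two flows. By Lemma B.1(b), $\mathbf 1\approx_1y^*$ in this modified network, so refinement applies.

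Now repeatedly multiply $\tau$ by $\exp(-1/n)$. Once $\tau$ is at most $1/n$ times the smallest original rate of a known arc, set it to zero. There are $O(n(\Lambda+\log m))$ stages.

Each stage multiplies every rate by a factor in $[\exp(-1/n),1]$. By Lemma B.1(b), consecutive balanced vectors are related by $\approx_1$. Refining to accuracy $0.3$ at one stage thus supplies a valid $y_0$ for the next, since $\exp(1.3)<4$. All these vectors have polynomially bounded logarithms and fit in words. At the last stage, refine to accuracy $\eta$ and multiply by $w$. □

### B.3 The Actor

For a positional policy $\sigma$, let $x^\sigma$ be its occupancy and put $w^\sigma=\prod_qw(q,\sigma(q))$.

**Lemma B.2.** *There are constants $Z_\sigma>0$, independent of $w$, such that*
$$x^w=\frac{\sum_\sigma w^\sigma Z_\sigma\,x^\sigma}{\sum_\sigma w^\sigma Z_\sigma},\tag{3}$$
*where the sums range over positional policies.*

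*Proof.* Equation (1) reads $yB(w)=\alpha$, where row $q$ of $B(w)$ is
$$\sum_aw(q,a)\big(\mathbf 1_q-(1-s(q))\Delta(q,a)\big).$$
Identify $\sigma$ with its 0/1 weights, and let $Z_\sigma=\det B(\sigma)$. We have $B(\sigma)=I-P$, where $P\ge0$ has row sums below 1. So $\det(I-tP)$ never vanishes for $t\in[0,1]$, and $Z_\sigma>0$.

By linearity in each row, $\det B(w)$ is the denominator of (3). Let $B_q(w)$ be $B(w)$ with row $q$ replaced by $\alpha$. Cramer's rule gives $y(q)=\det B_q(w)/\det B(w)$. Expanding in the other rows,
$$w(q,a)\det B_q(w)=\sum_{\sigma:\sigma(q)=a}w^\sigma\det B_q(\sigma)=\sum_\sigma w^\sigma Z_\sigma x^\sigma(q,a).\qquad\square$$

*Proof of Lemma 4.3.* Vary $\theta(e)$ alone. By (3), each coordinate of $x^\theta$, and also $\langle c,x^\theta\rangle$, is a ratio of two positive functions of the form $a_0+a_1\exp(\theta(e))$ with $a_0,a_1\ge0$. The logarithm of such a function has second derivative in $[0,1/4]$. Hence $|\partial_e^2F|\le(1+\mu m)/4\le1/2$.

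For the second claim, let $x=x^\theta$, and let $x^\circ$ be the occupancy of an optimal positional policy. For $0\le t<1$, define
$$x_t=(1-t)x+tx^\circ,\qquad\theta_t(e)=\theta(e)+\ln\frac{x_t(e)}{x(e)}.$$
The vector $x_t$ satisfies (1), and at each state it is proportional to $\exp(\theta_t)$. So $x_t=x^{\theta_t}$.

Put $\kappa_e=x^\circ(e)/x(e)\ge0$. Differentiating $F(\theta_t)$ at $t=0$ in two ways gives
$$\frac{\langle c,x^\circ\rangle}{\langle c,x\rangle}-1-\mu\sum_e(\kappa_e-1)=\sum_e\partial_eF(\theta)(\kappa_e-1)\ge-\mu\sum_e(\kappa_e+1).$$
The ratios $\kappa_e$, which may be exponentially large, cancel. What remains is $\langle c,x^\circ\rangle\ge(1-2\mu m)\langle c,x\rangle$. □

*Proof of Theorem 4.1.* Put $\eta=\epsilon/8$ and $\mu=\eta/(8nm)$. First fix $\alpha\in[\zeta,1/\zeta]^Q$.

**Local search.** Start at $\theta=0$. Use Lemma 4.2 to evaluate $F$ within $\mu^2/8$. Try changing one coordinate by $\pm\mu$, and accept the move if the estimated decrease is at least $\mu^2/2$. Stop when all $2m$ moves are rejected.

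Each accepted move decreases $F$ by at least $\mu^2/4$. We always have $\zeta^2\le\langle c,x^\theta\rangle\le n/\zeta^2$ and $x^\theta(e)\le n/\zeta^2$. At $\theta=0$ we also have $x^\theta(e)\ge\zeta/m$. Therefore $F(0)-\inf F=O(\log(m/\zeta))$. The number of moves is polynomial, and so is the parameter $\Lambda$ in every call to the critic.

At termination, each move decreases $F$ by less than $3\mu^2/4$. By Lemma 4.3 and Taylor's theorem, one of the two moves in coordinate $e$ decreases it by at least $\mu|\partial_eF|-\mu^2/4$. Thus $|\partial_eF|\le\mu$ for all $e$. Lemma 4.3 now gives
$$\langle c,x^\theta\rangle\le\exp\big(\eta/(3n)\big)\langle\alpha,h^*\rangle .$$

**Removing randomization.** Group the terms of (3) by the action at one state $q$. This shows that the current occupancy is a convex combination of those obtained by fixing a single action at $q$. One of these choices does not raise the cost.

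Evaluate the cost of each choice to accuracy $\approx_{\eta/(8n^2)}$, and keep the one with the least estimate. Doing this for every state in turn loses a factor of at most $\exp(\eta/(4n))$. We obtain a positional policy $g$ with
$$\langle\alpha,h^g\rangle\le(1+\eta/n)\langle\alpha,h^*\rangle.\tag{4}$$

**Evaluating a starting state.** Call the critic with accuracy $\eta/2$, using starting weight 1 at $q$ and $\eta\zeta^2/(2n)$ elsewhere. The other states contribute at most $\eta\zeta/2\le\eta h^g(q)/2$ to the cost. This yields $\hat h(q)\approx_\eta h^g(q)$.

**Accuracy at every state.** We adjust $\alpha$, maintaining $\alpha(q)h^*(q)\le1$ for all $q$. Initially $\alpha\equiv\zeta$. Compute $g$ and $\hat h$ as above. Since $h^g\ge h^*$ everywhere, (4) implies
$$\alpha(q)\big(h^g(q)-h^*(q)\big)\le\eta\qquad\text{for all }q.$$

If $\alpha(q)\hat h(q)\le1/3$ for some $q$, then $\alpha(q)h^*(q)\le1/2$. In that case, double $\alpha(q)$ and start again. The invariant forces $\alpha\le1/\zeta$, so this happens at most $2n\log_2(1/\zeta)$ times.

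Otherwise, $\alpha(q)h^g(q)\ge1/4$ for every $q$. Then $h^*(q)\ge(1-4\eta)h^g(q)$, which gives $h^g(q)\le(1+\epsilon)h^*(q)$. Throughout, the learner holds a constant number of vectors of length at most $m$. □

### B.4 Risk and Reward

*Proof of Theorem 3.1.* Put $\eta=\epsilon/12$ and $L=n/p^n$. Let $\xi$ be the largest power of two with $2L\xi\le\eta p^n$, and let $\zeta=\xi^2$. Set $c\equiv\zeta$, with $s(q)=\xi$ on $S$ and $s(q)=\zeta$ elsewhere. Note that $\log(1/\zeta)$ is polynomial in $n$, $\log(1/p)$ and $\log(1/\epsilon)$.

We claim that every positional $\sigma$ satisfies
$$|h^\sigma(q)-f^\sigma(q)|\le\eta p^n,\qquad f^\sigma(q)\in\{0\}\cup[p^n,1].\tag{5}$$
The unstopped chain almost surely enters a bottom strongly connected component. Up to a null set, it violates $\Box\Diamond S$ exactly when that component misses $S$. If such a component is reachable, then it is reachable by a simple path. This proves the second statement.

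For the first, say that each step *fails* with probability $\zeta$, and regard the remaining stopping probability in $S$ as success. Then $h^\sigma(q)$ is the probability of failure. Couple the stopped and unstopped chains.

- The expected time to enter a bottom component is at most $L$. Stopping earlier has probability at most $\xi L$.
- In a bottom component that misses $S$, the run fails almost surely.
- In one that meets $S$, each block of $n$ steps stops with probability at least $p^n\xi$. The expected remaining lifetime is at most $L/\xi$, so failure has probability at most $\zeta L/\xi=\xi L$.

This proves (5). Both optima are attained by positional policies, so (5) also holds for $h^*$ and $f^*$.

Run Theorem 4.1 with accuracy $\eta$. Set $u(q)=0$ if $\hat h(q)<p^n/2$, and $u(q)=(1+3\eta)\hat h(q)$ otherwise.

If $f^*(q)=0$, then $h^g(q)\le(1+\eta)\eta p^n$. Hence $u(q)=0$ and $f^g(q)<p^n$, which forces $f^g(q)=0$.

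If $f^*(q)>0$, then both $f^*(q)$ and $f^g(q)$ are at least $p^n$. The errors in (5) are then relative errors of at most $\eta$. In particular $\hat h(q)>p^n/2$, and
$$f^g(q)\le\frac{\exp(\eta)}{1-\eta}\hat h(q)\le u(q)\le\exp(6\eta)f^*(q)\le(1+\epsilon)f^*(q).\qquad\square$$

*Proof of Theorem 3.2.* The choice of $k$ ensures $\gamma^k/(1-\gamma)\le\epsilon/4$. Obtain $g$ and $u$ from Theorem 3.1 with accuracy $\eta=\epsilon^2/(250k)$.

**Hard constraints.** Let $\beta=0$ and $Q_1=\{q:u(q)=0\}=\{q:f^*(q)=0\}$. If $q_0\notin Q_1$, report that there is no policy. Otherwise, observe every transition, using one bit per pair to mark those that can leave $Q_1$. The unmarked pairs at states of $Q_1$ form a sub-MDP containing the actions of $g$. A policy of risk zero almost surely uses only these pairs.

Run sampled value iteration on this sub-MDP, storing only the current and next tables (Kearns & Singh, 1999). After $j$ iterations with additive error $\eta'$ each, the Q-values have error at most $(\gamma^j+\eta')/(1-\gamma)$. The greedy policy loses at most $2/(1-\gamma)$ times that amount. So polynomial $j$ and $1/\eta'$ give an $\epsilon/2$-optimal positional policy. As in Zeitler et al. (2024), follow it for $k$ steps and then follow $g$. The risk is zero, and the reward is at least $v(0)-3\epsilon/4$.

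**Positive budgets.** Let $\beta>0$ and $\Gamma=\sum_{t<k}\gamma^t$. For a policy $\pi$, define
$$D(\pi)=\mathbb E\sum_{t<k}\gamma^t\big(1-r(q_t,a_t)\big)\in[0,k],\qquad C(\pi)=\mathbb E\,u(q_k)/\beta .$$
Following $\pi$ for $k$ steps and then $g$ has risk at most $\beta C(\pi)$ and reward at least $\Gamma-D(\pi)$. Conversely, the risk of any policy $\sigma$ is at least $\mathbb E f^*(q_k)$. So every $\sigma$ of risk at most $\beta$ satisfies
$$C(\sigma)\le1+\eta,\qquad R(\sigma)\le\Gamma-D(\sigma)+\epsilon/4.\tag{6}$$

For $\nu\ge0$, we minimize $D+\nu C$ by backward induction. All values are nonnegative. The value of a sampled successor is therefore at most $1/p$ times its mean, whatever the size of $\beta$. Polynomially many sweeps give each backup to accuracy $\approx_{\eta/(4k)}$.

By induction, the final estimate is $\approx_{\eta/4}$ both to the optimal value and to the value of the greedy policy. That policy thus minimizes $D+\nu C$ within a factor $1+\eta$. The same method estimates its value of $C$ to accuracy $\approx_\eta$.

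Apply this to $\nu_i=i\epsilon/4$ for $i=0,\dots,I$, where $I=\lceil64k/\epsilon^2\rceil$. Let $\pi_i$ be the resulting policy, with values $D_i,C_i$ and estimate $\hat C_i$. Stop at the first $i$ with $\hat C_i\le1+\epsilon/2$.

- If there is no such $i$, report that there is no policy.
- If $i=0$, select $\pi_0$.
- Otherwise, select $\pi_{i-1}$ with probability $\lambda$ and $\pi_i$ with probability $1-\lambda$, where $\lambda\hat C_{i-1}+(1-\lambda)\hat C_i=1+\epsilon/2$.

The output follows the selected policy for $k$ steps and then follows $g$. Only two tables of $nk$ actions are ever stored. Let $\bar C$ and $\bar D$ be the values of the output. We have $\bar C\le\exp(\eta)(1+\epsilon/2)\le1+\epsilon$, which proves the risk bound. In the third case we also have $\bar C\ge1$.

It remains to compare with an arbitrary $\sigma$ of risk at most $\beta$. We have $16k/\epsilon\le\nu_I\le17k/\epsilon$. By (6) and the choice of $\eta$, every computed $\pi_j$ satisfies
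$$D_j+\nu_jC_j\le(1+\eta)\big(D(\sigma)+(1+\eta)\nu_j\big)\le D(\sigma)+\nu_j+\epsilon/4.\tag{7}$$
For $j=I$ this gives $C_I\le1+\epsilon/8$, and hence $\hat C_I\le1+\epsilon/2$. So the learner outputs a policy whenever such a $\sigma$ exists.

If $i=0$, then (7) gives $\bar D\le D(\sigma)+\epsilon/4$. Otherwise, averaging (7) for $j=i-1$ and $j=i$ gives
$$\bar D\le D(\sigma)+\frac\epsilon4+\nu_{i-1}(1-\bar C)+(1-\lambda)\frac\epsilon4(1-C_i)\le D(\sigma)+\frac\epsilon2 .$$
By (6), the output has reward at least $R(\sigma)-3\epsilon/4$. Taking the supremum over $\sigma$ completes the proof. □
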